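\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expectation}{\mathbb{E}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\allowdisplaybreaks

\begin{document}

\title{On the Exponent of Two-Stage Guessing:\\ A Correction and Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pair of sequences $(X^n,Y^n)$ is drawn i.i.d. from finite alphabets, and a guesser who must find $X^n$ may first spend guesses on $Y^n$. Graczyk and Sason stated a variational formula for the least exponential growth rate of the $\rho$-th moment of the total number of guesses, $\rho>0$. This paper has two parts. (1)~We give a short counting proof of their formula, for every source and every $\rho$, when the guesser may interleave the two stages or is told the joint type of $(X^n,Y^n)$. This includes the converse part of their theorem as stated. (2)~With consecutive stages and an unknown type, which is the setting of their theorem, we show that for every $\rho$ there is a source for which the formula is false. The same counting argument yields the correct exponent in that setting, for every source and every $\rho$. It differs from the published formula in one term.
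\end{abstract}

\section{Introduction}
\label{sec:intro}

In the guessing problem of Massey \cite{Massey94} and Arikan \cite{Arikan96}, candidates for a random sequence $X^n$ are tested one at a time until the right one is found. For an i.i.d. sequence, the least $\rho$-th moment of the number of guesses grows exponentially in $n$. The growth rate, called the guessing exponent, is $\rho$ times the R\'enyi entropy of order $\frac1{1+\rho}$ \cite{Arikan96}.

Graczyk and Lapidoth \cite{GL19} and Graczyk and Sason \cite{GS21} added a preliminary stage. The pair $(X^n,Y^n)$ is i.i.d. according to a probability mass function (PMF) $P$ on a finite set $\set{X}\times\set{Y}$. Stage~1 consists of guesses of $Y^n$ and may be abandoned before it succeeds, and Stage~2 consists of guesses of $X^n$. The main theorem of \cite{GS21} (Theorem~3 there) asserts that the least guessing exponent of the total number of guesses is
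\begin{equation}\label{eq:E}
E:=\max_{Q}\bigl(\rho\,h(Q)-D(Q\|P)\bigr),
\end{equation}
where $Q$ ranges over the PMFs on $\set{X}\times\set{Y}$, and
\begin{equation}\label{eq:h}
h(Q):=\min\bigl\{H(Q_X),\,\max\{H(Q_Y),H(Q_{X|Y})\}\bigr\}.
\end{equation}

Our aim is a simple proof of this theorem. It cannot be proved as stated, because its direct part is false. We therefore prove its converse part, and we repair its direct part in two ways, once keeping the formula and once keeping the model. For finite alphabets and $\rho>0$, the results are as follows.
\begin{enumerate}[1)]
\item For every $P$, the least guessing exponent equals $E$ if guesses of $X^n$ and $Y^n$ may be interleaved. It also equals $E$ if the stages are consecutive and the guesser is told the joint type of $(X^n,Y^n)$. In particular, $E$ is a lower bound in the model of \cite{GS21}. See Theorem~\ref{thm:formula} in Section~\ref{sec:interleaved}.
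\item In the model of \cite{GS21}, this lower bound can be strict (Proposition~\ref{prop:example}). For every $P$, the least guessing exponent in that model is
\begin{equation}\label{eq:Estar}
E^\ast:=\max_Q\,\min\Bigl\{\rho H(Q_X)-D(Q\|P),\;
\max\bigl\{\Phi\bigl(H(Q_Y)\bigr),\,\rho H(Q_{X|Y})-D(Q\|P)\bigr\}\Bigr\},
\end{equation}
where, with $Q'$ also ranging over the PMFs on $\set{X}\times\set{Y}$,
\begin{equation}\label{eq:Phi}
\Phi(R):=\max_{Q'}\bigl(\rho\min\{R,H(Q'_Y)\}-D(Q'\|P)\bigr).
\end{equation}
See Theorem~\ref{thm:correct} in Section~\ref{sec:consecutive}. Corollary~\ref{cor:equal} identifies the sources for which $E^\ast=E$. They include all sources in which $Y$ is a function of $X$.
\end{enumerate}

If we set $Q'=Q$ in $\Phi(H(Q_Y))$ instead of maximizing over $Q'$, then \eqref{eq:Estar} becomes \eqref{eq:E}. The second maximization has a simple meaning. To cover the sequences of type $Q_Y$ in Stage~1, the guesser must commit to a list of about $e^{nH(Q_Y)}$ guesses, and this commitment has a cost under every type $Q'$.

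The argument in \cite{GS21}, the only one for this theorem that we know, first reveals the joint type to the guesser. This step (Lemma~3 there) is the one that fails. The known-type problem is then solved by passing to a subsequence, splitting into cases according to the limiting fraction of a type class that Stage~1 covers, and combining an entropy estimate with Arikan's inequality. The known-type statement in Theorem~\ref{thm:formula} is thus due to \cite{GS21}, and only its proof is new. Our converse is a single union bound over three events. All our bounds hold at each blocklength, treat all $\rho>0$ alike, and rely only on the basic estimates for type classes.

The tools have earlier sources. Guessing in increasing order of empirical entropy is due to Arikan and Merhav \cite{AM98}. Alternating between two lists was used by Merhav and Arikan \cite{MA99} for the Shannon cipher system, and $\Phi(R)$ is their exponent for the source $P_Y$ and key rate $R$. Christiansen {\em et al.} \cite{CDCM15} analyzed round-robin guessing of independent strings and bounded the guesswork from below by a minimum of ranks. Comparing ranks with the sizes of type classes is standard; see \cite{GMT26} for a recent application to conditional guesswork. We are not aware of an earlier counterexample to \cite[Theorem~3]{GS21} or of an earlier appearance of \eqref{eq:Estar}.

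\section{Preliminaries}
\label{sec:prelim}

We fix $P$ and $\rho>0$ and use the following notation.
\begin{itemize}
\item Logarithms are natural. For a PMF $Q$ on $\set{X}\times\set{Y}$, the entropies of its marginals are $H(Q_X)$ and $H(Q_Y)$, the conditional entropy of $X$ given $Y$ under $Q$ is $H(Q_{X|Y})$, and $D(Q\|P)$ is the relative entropy.
\item $\set{P}$ is the set of PMFs whose support lies in that of $P$, and $\set{P}_n$ is the set of denominator-$n$ types in $\set{P}$.
\item $\set{T}(Q)$, $\set{T}(Q_X)$, and $\set{T}(Q_Y)$ are the type classes of length $n$, and $\set{T}(Q|\by):=\{\bx:(\bx,\by)\in\set{T}(Q)\}$.
\item $L:=(n+1)^{|\set{X}||\set{Y}|}$, so that $\frac1n\log L\to0$.
\item $E_n$, $E_n^\ast$, and $\Phi_n$ are given by \eqref{eq:E}, \eqref{eq:Estar}, and \eqref{eq:Phi} with both $Q$ and $Q'$ restricted to $\set{P}_n$.
\end{itemize}

PMFs outside $\set{P}$ have infinite relative entropy and can be ignored. Hence $E$ and $E^\ast$ are maxima of continuous functions of $Q\in\set{P}$ and of $(Q,Q')\in\set{P}^2$, respectively. Each PMF in $\set{P}$ is within $1/n$, in every coordinate, of a member of $\set{P}_n$, so
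\begin{equation}\label{eq:limits}
E_n\to E,\qquad E_n^\ast\to E^\ast .
\end{equation}

\begin{definition}[Strategies]
A strategy asks questions ``Is $X^n=\bx$?'' or ``Is $Y^n=\by$?'', each determined by the earlier answers, and it stops when a question about $X^n$ is answered ``yes''. It must stop on every pair $(\bx,\by)$. We write $G(\bx,\by)$ for the number of questions asked, and $G:=G(X^n,Y^n)$.
\end{definition}

\begin{definition}[{Two-stage strategies \cite[Section~IV]{GS21}}]
\label{def:two}
A two-stage strategy guesses the members of a set $\set{G}_n\subseteq\set{Y}^n$ in a fixed order, until $Y^n$ is found or $\set{G}_n$ is exhausted. It then guesses $X^n$, in an order that may depend on $Y^n$ but is the same for all $Y^n\notin\set{G}_n$. Thus Stage~1 costs $|\set{G}_n|$ guesses if it fails, and it is skipped if $\set{G}_n$ is empty.
\end{definition}

\begin{proposition}[{Type classes \cite[Chapter~2]{CK11}}]
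\label{prop:types}
There are at most $L$ denominator-$n$ types on each of $\set{X}$, $\set{Y}$, and $\set{X}\times\set{Y}$. For a joint type $Q$ and $\by\in\set{T}(Q_Y)$, the sizes of $\set{T}(Q_X)$, $\set{T}(Q_Y)$, and $\set{T}(Q|\by)$ lie in $[e^{nH}/L,\,e^{nH}]$, where $H$ is $H(Q_X)$, $H(Q_Y)$, and $H(Q_{X|Y})$, respectively. Moreover,
\begin{equation}\label{eq:prob}
L^{-1}e^{-nD(Q\|P)}\le\prob\bigl[(X^n,Y^n)\in\set{T}(Q)\bigr]\le e^{-nD(Q\|P)}.
\end{equation}
\end{proposition}

\section{Two-Stage Guessing: Interleaved Stages or Known Type}
\label{sec:interleaved}

\begin{theorem}\label{thm:formula}
Let $(X^n,Y^n)$ be i.i.d. according to a PMF $P$ on a finite set $\set{X}\times\set{Y}$, and let $\rho>0$. Then
\begin{equation}\label{eq:thm1}
\lim_{n\to\infty}\frac1n\log\inf\expectation[G^\rho]=E,
\end{equation}
where the infimum is over either of the following classes:
\begin{enumerate}[a)]
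\item all strategies;
\item two-stage strategies chosen as a function of the joint type of $(X^n,Y^n)$.
\end{enumerate}
\end{theorem}

The proof uses one lemma for each direction. For the first, list $\set{X}^n$ and $\set{Y}^n$ in increasing order of empirical entropy, and let $g_X(\bx)$ and $g_Y(\by)$ denote the positions in these lists. For each $\by$, also list $\set{X}^n$ in increasing order of empirical conditional entropy given $\by$, with positions $g_{X|Y}(\bx|\by)$. Ties are broken arbitrarily.

\begin{lemma}[cf. \cite{AM98}]\label{lem:upper}
If $(\bx,\by)\in\set{T}(Q)$, then
\begin{equation}
g_X(\bx)\le Le^{nH(Q_X)},\qquad g_Y(\by)\le Le^{nH(Q_Y)},\qquad g_{X|Y}(\bx|\by)\le Le^{nH(Q_{X|Y})}.
\end{equation}
\end{lemma}
\begin{proof}
In each list, the sequences up to the given one belong to at most $L$ (conditional) type classes. By the ordering and Proposition~\ref{prop:types}, each of these classes has size at most $e^{nH}$, where $H$ is the corresponding entropy of $Q$.
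\end{proof}

For the second lemma, fix a strategy and consider the list of questions that it asks as long as all answers are ``no''. Let $a(\bx)$ and $b(\by)$ be the first positions of ``Is $X^n=\bx$?'' and ``Is $Y^n=\by$?'' in this list, with the value $\infty$ for an absent question. Every run follows this list until its first ``yes'', so
\begin{equation}\label{eq:firstyes}
G(\bx,\by)\ge\min\{a(\bx),b(\by)\}.
\end{equation}

\begin{lemma}\label{lem:lower}
For $Q\in\set{P}_n$, let $\set{A}(Q)$ be the set of pairs $(\bx,\by)\in\set{T}(Q)$ that satisfy
\begin{equation}\label{eq:three}
a(\bx)>\frac{e^{nH(Q_X)}}{4L},\qquad b(\by)>\frac{e^{nH(Q_Y)}}{4L},\qquad G(\bx,\by)>\frac{e^{nH(Q_{X|Y})}}{4L}.
\end{equation}
Then $\set{A}(Q)$ contains at least a quarter of $\set{T}(Q)$. Consequently, if $G\ge e^{nr}/(4L)$ on $\set{A}(Q)$, then
\begin{equation}\label{eq:moment}
\expectation[G^\rho]\ge(4L)^{-1-\rho}\,e^{n(\rho r-D(Q\|P))}.
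\end{equation}
\end{lemma}
\begin{proof}
The functions $a$ and $b$ take each positive integer value at most once. So does $G(\cdot,\by)$ for each $\by$: before a run stops, questions about $X^n$ are answered ``no'' and questions about $Y^n$ are answered according to $\by$, so the $k$-th question does not depend on $\bx$. Hence each of these functions is at most $t$ on at most $t$ sequences, for every $t>0$.

Draw $(\bx,\by)$ uniformly from $\set{T}(Q)$. By permutation symmetry, $\bx$ is uniform on $\set{T}(Q_X)$, $\by$ is uniform on $\set{T}(Q_Y)$, and $\bx$ given $\by$ is uniform on $\set{T}(Q|\by)$. By the size bounds in Proposition~\ref{prop:types}, each inequality in \eqref{eq:three} fails with probability at most $\frac14$. All three therefore hold with probability at least $\frac14$. Restricting the expectation to $\set{A}(Q)$ and using \eqref{eq:prob} gives \eqref{eq:moment}.
\end{proof}

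The direct part uses the following strategy, which depends on neither $P$ nor $\rho$.

\medskip
\noindent\underline{Algorithm 1 (interleaved guessing)}: Take one question from each of the following procedures in turn, until one of them finds $X^n$.
\begin{enumerate}[a)]
\item Procedure~I guesses $X^n$ in the order $g_X$.
\item Procedure~II guesses $Y^n$ in the order $g_Y$ until it is found, and then guesses $X^n$ in the order $g_{X|Y}(\cdot|Y^n)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
{\em Direct part.} By Lemma~\ref{lem:upper}, Algorithm~1 satisfies
\begin{equation}\label{eq:pointwise}
G\le2\min\{g_X,\;g_Y+g_{X|Y}\}\le4L\,e^{nh(Q)}\quad\text{on }\set{T}(Q).
\end{equation}
A guesser who knows $Q$ also achieves $G\le 4Le^{nh(Q)}$, by running only Procedure~I if $h(Q)=H(Q_X)$ and only Procedure~II otherwise. Each procedure on its own is a two-stage strategy. Summing over the at most $L$ types and using \eqref{eq:prob}, we obtain in both classes
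\begin{equation}\label{eq:ub}
\expectation[G^\rho]\le(4L)^{1+\rho}\,e^{nE_n}.
\end{equation}

{\em Converse part.} Let $Q\in\set{P}_n$ attain $E_n$, and consider any strategy; in class~b), consider the one used on $\set{T}(Q)$. By \eqref{eq:firstyes} and \eqref{eq:three}, we have $G\ge e^{nr}/(4L)$ on $\set{A}(Q)$, where
\[
r=\max\bigl\{\min\{H(Q_X),H(Q_Y)\},\,H(Q_{X|Y})\bigr\}.
\]
Since $H(Q_{X|Y})\le H(Q_X)$, this number equals $h(Q)$. Thus \eqref{eq:moment} gives
\begin{equation}\label{eq:lb}
\expectation[G^\rho]\ge(4L)^{-1-\rho}\,e^{nE_n}.
\end{equation}
The theorem follows from \eqref{eq:ub}, \eqref{eq:lb}, and \eqref{eq:limits}.
\end{proof}

Inequality \eqref{eq:lb} holds in particular for every two-stage strategy. This proves the converse part of \cite[Theorem~3]{GS21}.

\section{Two-Stage Guessing: Consecutive Stages and Unknown Type}
\label{sec:consecutive}

We now admit only the strategies of Definition~\ref{def:two}, as \cite[Theorem~3]{GS21} does. We first show that they need not achieve $E$, and then determine what they do achieve.

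\subsection*{A Counterexample}

The proof of the next proposition uses none of the preceding results.

\begin{proposition}\label{prop:example}
Let $\rho>0$, and let $K\ge2$ be an integer. Let $Y$, $Z$, and $S$ be independent, with $Y$ and $Z$ uniform on $\{1,\ldots,K\}$, and with $S\in\{0,1\}$ satisfying $\prob[S=1]=K^{-\rho}$. Put $X:=(Y,Z)$ if $S=1$ and $X:=0$ otherwise, and let $P$ be the PMF of $(X,Y)$. Then, for every $n$ and every two-stage strategy,
\begin{equation}\label{eq:ex1}
\expectation[G^\rho]\ge4^{-1-\rho}K^{n\rho},
\end{equation}
whereas
\begin{equation}\label{eq:ex2}
E\le\tfrac{\rho}{2}\log K+(1+\rho)\log2 .
\end{equation}
Hence \cite[Theorem~3]{GS21} fails for this source if $K>4^{1+1/\rho}$, for example if $\rho=1$ and $K=17$.
\end{proposition}
\begin{proof}
Let $N:=K^n$. Suppose that $|\set{G}_n|\ge N/2$. Since $Y^n$ is uniform on $N$ values, Stage~1 takes at least $N/2$ guesses with probability at least $\frac12$, which gives \eqref{eq:ex1}.

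Suppose instead that $|\set{G}_n|<N/2$. Consider the values of $(S^n,Y^n,Z^n)$ with $S^n=(1,\ldots,1)$ and $Y^n\notin\set{G}_n$. There are more than $N^2/2$ of them, and each has probability $N^{-\rho-2}$. They give distinct values of $X^n$, and Stage~2 uses the same order for all of them. At least $N^2/4$ of them therefore require more than $N^2/4$ guesses, and
\[
\expectation[G^\rho]\ge\frac{N^2}{4}\cdot N^{-\rho-2}\cdot\Bigl(\frac{N^2}{4}\Bigr)^{\rho}=4^{-1-\rho}N^\rho .
\]

To prove \eqref{eq:ex2}, let $Q\in\set{P}$ and $q:=1-Q_X(0)$. The variable $X$ has $K^2$ nonzero values, and it has $K+1$ possible values given $Y$. Hence
\[
H(Q_X)\le\log2+2q\log K,\qquad \max\{H(Q_Y),H(Q_{X|Y})\}\le\log2+\log K .
\]
A minimum is at most an average, so $h(Q)\le\log2+(q+\frac12)\log K$. By the data-processing inequality,
\[
D(Q\|P)\ge q\log\frac{q}{K^{-\rho}}+(1-q)\log\frac{1-q}{1-K^{-\rho}}\ge q\rho\log K-\log2 .
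\]
In the resulting bound on $\rho h(Q)-D(Q\|P)$, the terms containing $q$ cancel, and \eqref{eq:ex2} follows.
\end{proof}

Together with Theorem~\ref{thm:formula}, this shows that knowledge of the type can reduce the least two-stage moment by an exponential factor. Lemma~3 of \cite{GS21} claims that the factor is at most polynomial. The corresponding claim for one-stage guessing is true, because the lists for the different types can be interleaved into one list. Interleaving two-stage strategies, however, need not produce a two-stage strategy, as Algorithm~1 illustrates.

\subsection*{The Least Guessing Exponent}

\begin{theorem}\label{thm:correct}
Let $(X^n,Y^n)$ be i.i.d. according to a PMF $P$ on a finite set $\set{X}\times\set{Y}$, and let $\rho>0$. Then
\begin{equation}
\lim_{n\to\infty}\frac1n\log\min\expectation[G^\rho]=E^\ast,
\end{equation}
where the minimum is over all two-stage strategies and $E^\ast$ is given by \eqref{eq:Estar}.
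\end{theorem}

For the direct part, we make Stage~1 just long enough to cover the types on which guessing $X^n$ directly is too expensive. These types form the set
\[
\set{B}:=\bigl\{Q\in\set{P}_n:\ \rho H(Q_X)-D(Q\|P)>E_n^\ast\bigr\}.
\]

\noindent\underline{Algorithm 2 (guessing with a truncated first stage)}:
\begin{enumerate}[a)]
\item Stage~1 is skipped if $\set{B}$ is empty. Otherwise, let $R:=\max_{Q\in\set{B}}H(Q_Y)$, let $\set{G}_n$ consist of the sequences in $\set{Y}^n$ of empirical entropy at most $R$, and guess them in the order $g_Y$.
\item Stage~2 uses the order $g_{X|Y}(\cdot|Y^n)$ if $Y^n$ was found, and the order $g_X$ otherwise.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
{\em Direct part.} For $Q\in\set{B}$, the first entry of the minimum defining $E_n^\ast$ exceeds $E_n^\ast$, so the second does not. That is,
\begin{equation}\label{eq:B}
\Phi_n\bigl(H(Q_Y)\bigr)\le E_n^\ast\quad\text{and}\quad\rho H(Q_{X|Y})-D(Q\|P)\le E_n^\ast,\qquad Q\in\set{B}.
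\end{equation}
Now fix any $Q\in\set{P}_n$. We claim that, on $\set{T}(Q)$, each stage of Algorithm~2 that is not skipped takes at most $Le^{nr}$ guesses, for some $r$ with $\rho r-D(Q\|P)\le E_n^\ast$. We check this with Lemma~\ref{lem:upper}.
\begin{itemize}
\item Stage~1 takes $\min\{|\set{G}_n|,g_Y\}$ guesses, and $|\set{G}_n|\le Le^{nR}$. Take $r=\min\{R,H(Q_Y)\}$. By \eqref{eq:Phi} and \eqref{eq:B}, we have $\rho r-D(Q\|P)\le\Phi_n(R)\le E_n^\ast$.
\item If $Q\in\set{B}$, then Stage~1 finds $Y^n$. For Stage~2, take $r=H(Q_{X|Y})$ and use \eqref{eq:B}.
\item If $Q\notin\set{B}$, take $r=H(Q_X)$ for Stage~2 and use the definition of $\set{B}$. This choice is valid for either order, because $H(Q_{X|Y})\le H(Q_X)$.
\end{itemize}
Thus $G^\rho\le(2L)^\rho e^{n(E_n^\ast+D(Q\|P))}$ on $\set{T}(Q)$. Summing over the types and using \eqref{eq:prob} gives
\begin{equation}\label{eq:ub2}
\expectation[G^\rho]\le(2L)^{1+\rho}\,e^{nE_n^\ast}.
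\end{equation}

{\em Converse part.} Fix a two-stage strategy, and define $\mu$ by $\expectation[G^\rho]=(4L)^{-1-\rho}e^{n\mu}$. Let $Q\in\set{P}_n$ attain $E_n^\ast$. There are two cases.
\begin{itemize}
\item Suppose that $|\set{G}_n|\le e^{nH(Q_Y)}/(4L)$. On $\set{A}(Q)$ we have $b(\by)>|\set{G}_n|$, so Stage~1 fails and $G(\bx,\by)=a(\bx)$. Lemma~\ref{lem:lower} gives $\mu\ge\rho H(Q_X)-D(Q\|P)$.
\item Suppose that $|\set{G}_n|>e^{nH(Q_Y)}/(4L)$. Stage~1 takes $\min\{|\set{G}_n|,b(\by)\}$ guesses, so for every $Q'\in\set{P}_n$,
\[
G\ge\frac{1}{4L}\,e^{n\min\{H(Q_Y),H(Q'_Y)\}}\quad\text{on }\set{A}(Q').
\]
Applying Lemma~\ref{lem:lower} to $Q'$ and maximizing over $Q'$ gives $\mu\ge\Phi_n(H(Q_Y))$. Applying it to $Q$, with the third inequality in \eqref{eq:three}, gives $\mu\ge\rho H(Q_{X|Y})-D(Q\|P)$.
\end{itemize}
In each case, $\mu$ is at least one of the two entries of the minimum defining $E_n^\ast$. Hence $\mu\ge E_n^\ast$. Together with \eqref{eq:ub2} and \eqref{eq:limits}, this proves the theorem.
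\end{proof}

We can now say exactly when the published formula holds in its own model. For $\alpha:=\frac1{1+\rho}$, the R\'enyi entropy and the Arimoto--R\'enyi conditional entropy are given by
\[
\rho H_\alpha(Y)=(1+\rho)\log\sum_yP_Y(y)^\alpha,\qquad
\rho H_\alpha(X|Y)=\log\sum_y\Bigl(\sum_xP(x,y)^\alpha\Bigr)^{1+\rho}.
\]

\begin{corollary}\label{cor:equal}
Under the assumptions of Theorem~\ref{thm:correct}, the following hold.
\begin{enumerate}[a)]
\item $E^\ast\ge E$, with equality if and only if $\Phi(H(Q_Y))\le E$ for every $Q$ such that $\rho H(Q_X)-D(Q\|P)>E$.
\item If $Y=f(X)$ for a deterministic function $f$, then
\[
E^\ast=E=\rho\max\{H_\alpha(Y),H_\alpha(X|Y)\},
\]
and Procedure~II, which always finds $Y^n$, achieves this exponent.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

Item~b) recovers the exponent in \cite[Theorem~1]{GS21}. It also shows that, for these sources, neither abandoning Stage~1 nor interleaving the stages lowers that exponent.

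\section{Summary and Outlook}
\label{sec:summary}

For i.i.d. sources on finite alphabets, two counting lemmas determine the least guessing exponent in three models. It is the Graczyk--Sason expression \eqref{eq:E} if the stages may be interleaved or the joint type is known (Theorem~\ref{thm:formula}). It is \eqref{eq:Estar} if the stages are consecutive and the type is unknown (Theorem~\ref{thm:correct}), and this can be strictly larger (Proposition~\ref{prop:example}). We leave two questions for further work:
\begin{enumerate}[1)]
\item What is the least exponent if the guesser may switch between the two sequences only a fixed number of times?
\item How large can the ratio $E^\ast/E$ be? In Proposition~\ref{prop:example}, it is at least $2-o(1)$ as $K\to\infty$.
\end{enumerate}

\appendices
\section{Proof of Corollary~\ref{cor:equal}}
\label{app:cor}

Choosing $Q'=Q$ in $\Phi(H(Q_Y))$ shows that $E^\ast\ge E$. Since $H(Q_{X|Y})\le h(Q)$, every $Q$ satisfies $\rho H(Q_{X|Y})-D(Q\|P)\le E$. By \eqref{eq:Estar}, we therefore have $E^\ast>E$ exactly when some $Q$ satisfies both $\rho H(Q_X)-D(Q\|P)>E$ and $\Phi(H(Q_Y))>E$. This proves Item~a).

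If $Y=f(X)$, then every $Q\in\set{P}$ has $H(Q_Y)\le H(Q_X)$, so $h(Q)=\max\{H(Q_Y),H(Q_{X|Y})\}$. By Lemma~\ref{lem:upper}, Procedure~II alone has $G\le2Le^{nh(Q)}$ on $\set{T}(Q)$, and so it satisfies \eqref{eq:ub}. Hence $E^\ast=E$.

To evaluate $E$, we maximize the two terms separately, using the identity $\max_V\sum_uV(u)\log\frac{w(u)}{V(u)}=\log\sum_uw(u)$, where $w\ge0$ and $V$ ranges over PMFs. First,
\[
\rho H(Q_Y)-D(Q\|P)\le(1+\rho)\sum_yQ_Y(y)\log\frac{P_Y(y)^\alpha}{Q_Y(y)},
\]
with equality if $Q_{X|Y}=P_{X|Y}$. The maximum of the left side is therefore $\rho H_\alpha(Y)$. Second,
\[
\rho H(Q_{X|Y})-D(Q\|P)=\sum_yQ_Y(y)\biggl[(1+\rho)\sum_xQ_{X|Y}(x|y)\log\frac{P(x,y)^\alpha}{Q_{X|Y}(x|y)}-\log Q_Y(y)\biggr].
\]
Maximizing over each $Q_{X|Y}(\cdot|y)$ and then over $Q_Y$ gives $\rho H_\alpha(X|Y)$. This proves Item~b).

\end{document}
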